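# Bartlett correction of empirical likelihood-based portmanteau tests for ARMA models with possibly infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood portmanteau tests for autoregressive moving average (ARMA) models are asymptotically chi-squared, but can over-reject in finite samples. This paper develops the higher-order theory of the ordinary, unblocked profile empirical likelihood ratio for dependent data. The estimating functions are assumed to be serially uncorrelated, to have short memory and all moments, and to satisfy identification and smoothness conditions. We give an explicit necessary and sufficient condition for Bartlett correctability. It always holds for martingale differences, with any fixed number of nuisance parameters and overidentifying restrictions, and it can fail for other white noise. Consequently, the self-weighted portmanteau test for an identified, strictly stationary ARMA–GARCH model has size error $O(n^{-2})$ after rescaling, and $O(n^{-2+\epsilon})$ with an estimated factor. This application uses a fixed weight threshold, a short presample, and standardized shocks with all moments and an absolutely continuous component. The observations may have infinite variance.

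*Keywords: ARMA model; Bartlett correction; diagnostic checking; empirical likelihood; infinite variance; martingale*

## 1 Introduction

Let $\{X_t\}$ follow the ARMA($p,q$) model
$$X_t=\mu+\sum_{i=1}^p\phi_iX_{t-i}+\sum_{j=1}^q\psi_j\varepsilon_{t-j}+\varepsilon_t,\tag{1}$$
with parameter $\theta=(\mu,\phi_1,\dots,\phi_p,\psi_1,\dots,\psi_q)^\top$. Since Box and Pierce (1970), the fit of (1) has been checked through the first $m$ residual autocorrelations. In financial applications the errors are often described by the GARCH model
$$\varepsilon_t=\sigma_t\eta_t,\qquad\sigma_t^2=\omega+\sum_{i=1}^{p_1}\alpha_i\varepsilon_{t-i}^2+\sum_{j=1}^{q_1}\beta_j\sigma_{t-j}^2,\tag{2}$$
under which their variance can be infinite. For this setting, Liu, Fan, Zhang and Liu (2022) combined the self-weighting of Ling (2007) with the profile empirical likelihood (EL) of Qin and Lawless (1994). Their weighted statistic (WeL) has a $\chi^2_m$ limit and needs no estimate of the GARCH parameters.

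The purpose of that test is accurate size, but its theory is of first order. In their simulations with $m=6$ and 400 observations, the nominal 5% test rejects a true null between 7.3% and 8.1% of the time. They suggest adding pseudo-observations as in Liu and Chen (2010). The high-order precision of that device rests on *Bartlett correctability*: dividing the statistic by a constant $1+O(n^{-1})$ removes the whole error of order $n^{-1}$. Whether a profile EL statistic of this kind has that property is the question studied here.

For independent observations the answer is known. DiCiccio, Hall and Romano (1991) treated smooth functions of means. Lazar and Mykland (1999) showed that nuisance parameters can destroy the property, and Chen and Cui (2006) showed that it survives if they are profiled out. Chen and Cui (2007) and Matsushita and Otsu (2013) covered overidentified models. These proofs calculate third and fourth cumulants explicitly, using independence.

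Less is known under dependence. Kitamura (1997) corrected blockwise EL for smooth functions of means, with error $O(n^{-5/6})$. Frequency domain results concern Gaussian series (Chan and Liu, 2010; Chan, Chen and Yau, 2014), or a scalar parameter with known innovation variance (Chen, Chan and Yau, 2016). The closest work is Mykland's (1995) dual likelihood; see also Bravo (2000). For a martingale estimating function at a *fully specified* parameter value, the EL ratio is the likelihood ratio of an artificial parametric family and inherits its accuracy. A portmanteau statistic is not covered by that argument, because it is minimized over $\theta$ and the martingale property holds only at the true value.

This paper obtains three results under the moment, memory, identification and smoothness conditions of Section 2.

1. For serially uncorrelated estimating functions, we determine exactly when the profile EL ratio is Bartlett correctable.
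2. For martingale differences it always is, and its distribution has an expansion of likelihood ratio type to every order.
3. The WeL test can be corrected to error $O(n^{-2+\epsilon})$ from the data alone, for any $\epsilon>0$, although $X_t$ may have no finite variance.

The proof starts from the identity $E\prod_t(1+\lambda^\top Z_t)=1$ that underlies dual likelihood. Each $\lambda$ defines a formal tilt of the data. We select those tilts under which the true parameter remains the profile minimizer. They form an $m$-dimensional family, and we show that this family determines the leading terms of all cumulants of the signed root. A parametric antecedent is the link between saddlepoint approximations and Bartlett factors in Barndorff-Nielsen and Cox (1984).

Section 2 states the results, Section 3 works out two examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology and main results

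### 2.1 General estimating functions

Let $\{\eta_t\}$ be i.i.d. and $\mathcal F_t=\sigma(\eta_s:s\le t)$. Let $Z_t(\theta)\in\mathbb R^k$ be a fixed measurable function of $\theta$ and $(\eta_t,\eta_{t-1},\dots)$. The parameter space $\Theta\subset\mathbb R^d$ is compact, $d\ge0$, and $m=k-d\ge1$. In dual form (Owen, 2001), the profile EL ratio is
$$\ell=2\inf_{\theta\in\Theta}\sup_{\lambda\in\mathbb R^k}\sum_{t=1}^n\log\{1+\lambda^\top Z_t(\theta)\},\tag{3}$$
where $\log x=-\infty$ for $x\le0$. This covers tests of overidentifying restrictions. It also covers tests on a subvector in a just-identified model, with $\theta$ as the nuisance parameter.

Write $Z_t=Z_t(\theta_0)$, $\dot Z_t=\partial Z_t(\theta_0)/\partial\theta^\top$, $G=E\dot Z_0$ and $\Sigma=EZ_0Z_0^\top$. For a sequence $W_t$, put $W_t^L=E(W_t\mid\eta_{t-L},\dots,\eta_t)$. The $L^\nu$ norm is $\|\cdot\|_\nu$, and $O(L^{-\infty})$ means $O(L^{-a})$ for every $a$. We impose the following conditions.

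**(A1)** $Z_t(\cdot)$ is infinitely differentiable on a neighbourhood of $\Theta$. For all $j\ge0$ and $\nu\ge1$, with suprema over this neighbourhood,
$$\Big\|\sup_\theta|\partial^jZ_0(\theta)|\Big\|_\nu<\infty,\qquad\sup_\theta\big\|\partial^jZ_0(\theta)-\{\partial^jZ_0(\theta)\}^L\big\|_\nu=O(L^{-\infty}).$$

**(A2)** $\theta_0$ is an interior point of $\Theta$ and the only zero of $EZ_0(\theta)$ in $\Theta$. Moreover, $G$ has rank $d$, $\Sigma$ is positive definite, and $EZ_0Z_t^\top=0$ for $t\ne0$.

**(A3)** For each small $h>0$, the range of $\eta_0$ has a countable partition with the following property. Let $\eta_0^*$ be a fresh draw from the law of $\eta_0$ conditioned on the cell containing $\eta_0$, and let a star denote replacement of $\eta_0$ by $\eta_0^*$. Then, for all $j,\nu,\lambda$ and all $L\ge L_0$,
$$\sup_t\|\partial^jZ_t-(\partial^jZ_t)^*\|_\nu\le C_{j,\nu}h,\qquad E\Big\{\lambda^\top\sum_{t=0}^L(Z_t^L-Z_t^{L*})\Big\}^2\ge ch^2|\lambda|^2.$$
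The constants $C_{j,\nu}$, $L_0$ and $c>0$ do not depend on $h$.

Condition (A3) takes the place of Cramér's condition. Section 2.3 gives primitive conditions for it.

Let $\Pi=\Sigma^{-1}-\Sigma^{-1}G(G^\top\Sigma^{-1}G)^{-1}G^\top\Sigma^{-1}$ and $\Lambda\sim N(0,\Pi)$. The support of $\Lambda$ is $\ker G^\top$. Define
$$\Psi_j(\lambda)=\sum_{0=t_1<t_2<\dots<t_j}E\prod_{i=1}^j\lambda^\top Z_{t_i}\quad(j=3,4),\qquad Q(\lambda)=\sum_{t\ne0}E\{(\lambda^\top Z_t)\dot Z_0^\top\lambda\}.$$
These series converge absolutely under (A1) and (A2). Terms involving $G$ or $Q$ are absent when $d=0$. Finally, let
$$\Gamma_m(x)=P(\chi_m^2\le x),\qquad\Delta^i\Gamma_m=\sum_{j=0}^i(-1)^{i-j}\binom ij\Gamma_{m+2j}.$$
We call $\ell$ *Bartlett correctable* if, for some constant $b'$ and every $x$,
$$P\{\ell\le(1+b'/(mn))x\}=\Gamma_m(x)+o(n^{-1}).$$

**Theorem 1.** *Under (A1)–(A3), uniformly in $x\ge0$,*
$$P(\ell\le x)=\Gamma_m(x)+\frac1n\Big\{\frac b2\Delta\Gamma_m(x)+c_2\Delta^2\Gamma_m(x)+c_3\Delta^3\Gamma_m(x)\Big\}+O(n^{-2}),\tag{4}$$
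*where $b$ is given in (7), $c_2$ is a constant and $c_3=E\Psi_3(\Lambda)^2/2$. The statistic is Bartlett correctable if and only if*
$$\Psi_3=0\ \text{on }\ker G^\top\quad\text{and}\quad E\big\{\Psi_4(\Lambda)-\nabla\Psi_3(\Lambda)^\top G(G^\top G)^{-1}Q(\Lambda)\big\}=0.\tag{5}$$
*In that case,*
$$\sup_{x\ge0}\Big|P\Big\{\frac{\ell}{1+b/(mn)}\le x\Big\}-\Gamma_m(x)\Big|=O(n^{-2}).\tag{6}$$

For martingale differences, every term of $\Psi_3$ and $\Psi_4$ is zero. The cancellation then continues at all orders.

**Theorem 2.** *Suppose that (A1)–(A3) hold and $E(Z_t\mid\mathcal F_{t-1})=0$. Then (5) and (6) hold. Moreover, there are constants $c_{ji}$ such that, for every $J\ge1$ and uniformly in $x\ge0$,*
$$P(\ell\le x)=\Gamma_m(x)+\sum_{j=1}^Jn^{-j}\sum_{i=1}^jc_{ji}\Delta^i\Gamma_m(x)+O(n^{-J-1}).$$

**Remark 1.** For a general asymptotically chi-squared statistic, the inner sum runs to $3j$. Its stopping at $j$ is the pattern of parametric likelihood ratios. No martingale property is required of $Z_t(\theta)$ for $\theta\ne\theta_0$, nor of $\dot Z_t$ or $Z_tZ_t^\top-\Sigma$.

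### 2.2 The Bartlett factor and its estimation

Put $\zeta=(\vartheta,\lambda)$ and $l_t(\zeta)=\log\{1+\lambda^\top Z_t(\theta_0+\vartheta)\}$. Let $l_t^{(j)}$ be the $j$th derivative tensor at $\zeta=0$, and put $M_j=El_0^{(j)}$ and $H=-M_2$. The matrix $H$ is invertible by (A2). Stack $l_t^{(j)}-M_j$, $j=1,2,3$, into a vector $Y_t$, and set
$$\Omega_2=\sum_sE(Y_0\otimes Y_s),\qquad\Omega_3=\sum_{s,s'}E(Y_0\otimes Y_s\otimes Y_{s'}).$$
For $y=(y_1,y_2,y_3)$ of the same shape as $Y_t$, let $v=H^{-1}y_1$ and $g=y_2[v,\cdot]+\frac12M_3[v,v,\cdot]$. Define the cubic and quartic forms
$$F_3(y)=y_2[v,v]+\tfrac13M_3[v,v,v],$$
$$F_4(y)=\tfrac13y_3[v,v,v]+\tfrac1{12}M_4[v,v,v,v]+g^\top H^{-1}g.$$
With $\langle\cdot,\cdot\rangle$ denoting full contraction of tensors, the Bartlett factor is
$$b=\tfrac16\langle\nabla^3F_3,\Omega_3\rangle+\tfrac18\langle\nabla^4F_4,\Omega_2\otimes\Omega_2\rangle.\tag{7}$$

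To estimate it, evaluate $l_t^{(j)}$ at a minimizer $\hat\theta$ of (3) and replace $M_j$ by sample means. Replace $\Omega_2$ and $\Omega_3$ by sums of centred sample moments over $|s|,|s'|\le B=\lfloor n^\delta\rfloor$. Call the result $\hat b$.

**Theorem 3.** *Suppose that (A1)–(A3) and (5) hold. For every $\epsilon>0$ there is $\delta_0>0$ such that, if $0<\delta<\delta_0$,*
$$\sup_{x\ge0}\Big|P\Big\{\frac{\ell}{1+\hat b/(mn)}\le x\Big\}-\Gamma_m(x)\Big|=O(n^{-2+\epsilon}).$$

### 2.3 Infinite variance innovations

We return to (1) and (2). Suppose that $X_{1-n_0},\dots,X_n$ are observed, where $n_0\ge n^{\delta_1}$ for some fixed $\delta_1>0$. The first $n_0$ values serve only to start the recursions, and earlier values are set to zero. Let $\varepsilon_t(\theta)$ be the residual of (1). For a fixed $M_X>0$, put
$$w_t=\max\Big\{M_X,\sum_{i\ge0}\pi_i|X_{t-i}|\Big\},\qquad\pi_i=e^{-\log^2(i+1)}.$$
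The WeL statistic $\tilde\ell$ of Liu et al. (2022) is (3) with $d=p+q+1$ and
$$Z_t(\theta)=\frac{\varepsilon_t(\theta)}{w_{t-1}}\Big(\frac{\partial\varepsilon_t(\theta)/\partial\theta^\top}{w_{t-1}},\frac{\varepsilon_{t-1}(\theta)}{w_{t-2}},\dots,\frac{\varepsilon_{t-m}(\theta)}{w_{t-m-1}}\Big)^\top.\tag{8}$$
Expectations below refer to the stationary version of (8), which uses the infinite past.

**(C1)** $\theta_0$ is interior to the compact set $\Theta$. For $\theta\in\Theta$, the polynomials $1-\sum\phi_iz^i$ and $1+\sum\psi_jz^j$ have no zeros in $|z|\le1$.

**(C2)** In (2), $\omega>0$, $\alpha_i,\beta_j\ge0$, and the top Lyapunov exponent is negative. The process $\{X_t\}$ is the strictly stationary solution.

**(C3)** $\eta_t$ has mean zero, variance one and all moments, and its law has an absolutely continuous component.

**(C4)** $\theta_0$ is the only zero of $EZ_0(\theta)$ in $\Theta$, and $\Sigma$ is positive definite.

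**Theorem 4.** *Under (C1)–(C4), the conclusions of Theorems 2 and 3 hold for $\tilde\ell$. In particular, the test that rejects when $\tilde\ell/\{1+\hat b/(mn)\}$ exceeds the upper $\alpha$-quantile of $\chi^2_m$ has null rejection probability $\alpha+O(n^{-2+\epsilon})$, with $\delta$ chosen as in Theorem 3.*

**Remark 2.** No moment condition is placed on $X_t$. Integrated GARCH errors are allowed, as are strictly stationary errors with $\sum\alpha_i+\sum\beta_j>1$. The correction does not require fitting (2).

**Remark 3.** In (C4), $\Sigma$ is positive definite if $\eta_t$ is unbounded and the coordinates of $\partial\varepsilon_t(\theta_0)/\partial\theta$ are linearly independent. The latter is the usual ARMA identifiability condition. Uniqueness of the zero is automatic when $q=0$, and otherwise holds at least when $\Theta$ is a small neighbourhood of $\theta_0$.

## 3 Two examples

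In both examples $k=1$ and $d=0$.

### 3.1 The factor for independent data is not the right one

Let $Z_t$ be a martingale difference sequence with unit variance that satisfies (A1)–(A3). Put
$$\mu_j=EZ_0^j,\qquad\gamma_1=\sum_{t>0}EZ_0Z_t^2,\qquad\gamma_2=\sum_{0<s<t}EZ_0Z_sZ_t^2.$$
Write $k_{ij}$ and $k_{ijl}$ for the long-run cumulants of the corresponding powers of $Z_t$. Then (7) reads
$$b=-k_{211}+\tfrac23\mu_3k_{111}+2k_{31}-\tfrac32\mu_4+k_{22}+2k_{21}^2-6\mu_3k_{21}+3\mu_3^2.$$
The martingale property gives
$$k_{21}=\mu_3+\gamma_1,\qquad k_{111}=\mu_3+3\gamma_1,\qquad k_{211}=k_{22}+2(k_{31}-\mu_4)+2\gamma_2.$$
Hence
$$b=\tfrac12\mu_4-\tfrac13\mu_3^2+2(\gamma_1^2-\gamma_2).$$
The first two terms are the classical factor. For $Z_t=\eta_t(a_0+a_1\eta_{t-1})$, with standard normal $\eta_t$ and $a_0^2+a_1^2=1$, the last term equals $4a_0^2a_1^2(2a_0^2-1)$. A correction calibrated for independent data therefore leaves an error of order $n^{-1}$ in general.

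### 3.2 White noise is not enough

Let $Z_t=\eta_t+\eta_{t-1}\eta_{t-2}$ with standard normal $\eta_t$. This sequence is serially uncorrelated. It satisfies (A3) with the partition used in the proof of Theorem 4, because
$$\sum_t(Z_t-Z_t^*)=(\eta_0-\eta_0^*)(1+\eta_{-1}+\eta_1).$$
The only nonzero term in $\Psi_3$ comes from $EZ_0Z_1Z_2=1$. Thus $\Psi_3(\lambda)=\lambda^3$, $\Pi=1/2$ and $c_3=15/16$. The statistic is asymptotically $\chi^2_1$, but no constant rescaling removes its error of order $n^{-1}$.

## 4 Concluding discussions

Under (A1)–(A3), zero autocorrelation gives the chi-squared limit of profile EL, and condition (5) decides whether it can be Bartlett corrected. The martingale property implies (5), whatever the dynamics of the Jacobian and of the conditional variance. Self-weighting brings ARMA–GARCH models with infinite variance within this theory.

The results are for fixed $m$ and a fixed model, and are not uniform near common ARMA roots. They require all moments of $\eta_t$, which is more than the first-order theory needs. They also use a presample and a fixed $M_X$, whereas Liu et al. (2022) implement the test with a sample quantile. Such choices can affect the term of order $n^{-1}$. We have not studied $\hat b$ numerically.

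## Appendix: Proofs of the main results

Write $W\prec a_n$, or $W=O_\prec(a_n)$, if $P(|W|>n^\gamma a_n)=O(n^{-\infty})$ for every $\gamma>0$. Bars denote averages over $1\le t\le n$, and $\kappa_j$ is the $j$th cumulant tensor. Lemmas 1–4 assume (A1)–(A3).

Fix $J\ge1$ and put $D=4J+6$. Let $\mathsf e(\zeta)$ be the vector of monomials in $\zeta$ that have degree at most $D$ and contain some coordinate of $\lambda$. Write the Taylor polynomial of $l_t$ of degree $D$ as $U_t^\top\mathsf e(\zeta)$. For a vector $u$ indexed like $\mathsf e$, let $u_Z$ be the block belonging to $\lambda_1,\dots,\lambda_k$, so that $U_{t,Z}=Z_t$. Put
$$\mathcal L_u(\zeta)=u^\top\mathsf e(\zeta),\qquad u_\circ=EU_0,\qquad S=\sqrt n(\bar U-u_\circ).$$

The coordinates of $U_t$ are polynomials in the derivatives of $Z_t$. By Hölder's inequality they inherit the bounds in (A1) and the first bound in (A3).

A set of $j$ time points of diameter $L$ has a gap of length at least $L/(j-1)$. Finite-window approximation makes the two sides of the gap independent, so the corresponding joint cumulant is $O(L^{-\infty})$. Summation gives
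$$\kappa_j(\bar U)=n^{1-j}(K_j+K_j'/n)+O(n^{-\infty}),\qquad K_j=\sum_{t_2,\dots,t_j}\operatorname{cum}(U_0,U_{t_2},\dots,U_{t_j}),\tag{9}$$
for fixed tensors $K_j'$, with $K_1=u_\circ$ and $K_1'=0$. In particular, $S$ has bounded moments of all orders. The same argument, Markov's inequality and a grid of polynomial size in $\Theta$ give
$$S\prec1,\qquad\max_t\sup_\theta|\partial^jZ_t(\theta)|\prec1,\qquad\sup_\theta|\bar Z(\theta)-EZ_0(\theta)|\prec n^{-1/2}.\tag{10}$$

The function $\mathcal L_{u_\circ}$ has a critical point at zero with invertible Hessian $M_2$. Hence, for $u$ near $u_\circ$, $\mathcal L_u$ has a unique critical point $\zeta(u)=(\vartheta(u),\lambda(u))$ near zero, and it is analytic in $u$.

**Lemma 1.** *There is an analytic map $r$ into $\mathbb R^m$, defined near $u_\circ$, such that*
$$|r(u)|^2=2\mathcal L_u(\zeta(u)),\qquad\nabla r(u)^\top r(u)=\mathsf e(\zeta(u)).\tag{11}$$
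*It satisfies $r(u)=Au_Z+O(|u-u_\circ|^2)$, where $A^\top A=\Pi$ and $A\Sigma A^\top=I_m$. Let $\tilde r$ be its Taylor polynomial of degree $D$ at $u_\circ$, and put $R=\sqrt n\,\tilde r(\bar U)$. Then*
$$\sqrt\ell-|R|\prec n^{-(D-1)/4},\qquad\hat\theta-\theta_0=-(G^\top\Sigma^{-1}G)^{-1}G^\top\Sigma^{-1}\bar Z+O_\prec(n^{-1}).$$

*Proof.* Every monomial contains a coordinate of $\lambda$. So the equation $\partial_\vartheta\mathcal L_u=0$ at $\zeta(u)$ can be written as $G(u)^\top\lambda(u)=0$, with $G(u)$ analytic and $G(u_\circ)=G$. Choose an analytic $k\times m$ basis $N(u)$ of $\ker G(u)^\top$, and write $\lambda(u)=N(u)a(u)$.

We have $\mathcal L_u(\vartheta,0)=0$, and $\partial_\lambda\mathcal L_u=0$ at $\zeta(u)$. Taylor's formula therefore gives
$$2\mathcal L_u(\zeta(u))=\lambda(u)^\top\Sigma(u)\lambda(u),\qquad\Sigma(u)=-2\int_0^1s\,\partial^2_\lambda\mathcal L_u(\vartheta(u),s\lambda(u))\,ds,$$
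with $\Sigma(u_\circ)=\Sigma$. Set $r(u)=\{N(u)^\top\Sigma(u)N(u)\}^{1/2}a(u)$. This proves the first identity in (11). The second follows by differentiating it, since $\zeta(u)$ is a critical point.

The linearized critical equations are $u_Z+G\vartheta-\Sigma\lambda=0$ and $G^\top\lambda=0$. They give
$$\lambda=\Pi u_Z,\qquad\vartheta=-(G^\top\Sigma^{-1}G)^{-1}G^\top\Sigma^{-1}u_Z.$$
The properties of $A$ follow because $\Pi\Sigma\Pi=\Pi$ and $\Pi$ has rank $m$.

Now fix a small $\gamma>0$ and work on the event where the bounds (10) hold with a factor $n^\gamma$. Consider the box $|\vartheta|\le n^{-1/2+4\gamma}$, $|\lambda|\le n^{-1/2+5\gamma}$. On this box $\bar l$ and $\mathcal L_{\bar U}$ are strictly concave in $\lambda$ and differ by $O(n^{-(D+1)/2+C\gamma})$. Both equal
$$\lambda^\top(\bar Z+G\vartheta)-\tfrac12\lambda^\top\Sigma\lambda+O(n^{-3/2+C\gamma}).$$
For each of them, the maximum over $\lambda$ and the subsequent minimum over $\vartheta$ are thus attained in the interior, and the value is $O(n^{-1+2\gamma})$. For $\bar l$, concavity makes the inner maximum global. For $\mathcal L_{\bar U}$, the resulting point is critical and hence equals $\zeta(\bar U)$.

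For $\vartheta$ outside the box, (A2) gives $|\bar Z(\theta)|\ge cn^{-1/2+4\gamma}$. Taking $\lambda=n^{-3\gamma}\bar Z(\theta)$ and using $\log(1+x)\ge x-x^2$ for small $x$ gives $\bar l\ge cn^{-1+5\gamma}$. Such $\vartheta$ cannot be minimizers.

It follows that $\ell-n|r(\bar U)|^2\prec n^{-(D-1)/2}$, which yields the first approximation. On the box, $\max_\lambda\mathcal L_{\bar U}$ has Hessian $G^\top\Sigma^{-1}G+o(1)$ in $\vartheta$. Hence $\hat\theta-\theta_0-\vartheta(\bar U)\prec n^{-(D+1)/4}$, which yields the second. ∎

The next two lemmas use formal power series, so no exponential moments are involved. Put $K(s)=\sum_{j\ge1}K_j[s,\dots,s]/j!$. The order bound in Lemma 2 is classical (James and Mayne, 1962).

**Lemma 2.** *Up to $O(n^{-\infty})$, $n^{j-1}\kappa_j\{\tilde r(\bar U)\}$ is a polynomial in $1/n$. Let $C_j$ be its constant term, and let $\mathcal C(\xi)=\sum_{j\ge1}C_j[\xi,\dots,\xi]/j!$. Then $\mathcal C(\xi)$ is the value of $\xi^\top\tilde r(u)+K(s)-s^\top u$ at the unique formal solution of*
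$$u=\nabla K(s),\qquad s=\nabla\tilde r(u)^\top\xi.\tag{12}$$

*Proof.* Take $j$ monomials in $\bar U$ with $N$ factors in all. By the formula of Leonov and Shiryaev (1959), their joint cumulant is a sum over those partitions of the factors that connect all the monomials. Each term is the product of the cumulants of the blocks. By (9), a partition with $N'$ blocks has order $n^{N'-N}$.

Regard each factor as an edge from its monomial to its block. This graph is connected and has $j+N'$ vertices and $N$ edges, so $N'-N\le1-j$. This proves the first assertion, and likewise for joint cumulants of any $j$ polynomials.

Put $\varrho=\xi^\top\tilde r(\bar U)$. For a polynomial $f$, define the formal series
$$[f]_n=\frac{E\{f(\bar U)e^{n\varrho}\}}{Ee^{n\varrho}}=\sum_{j\ge0}\frac{n^j}{j!}\operatorname{cum}\big(f(\bar U),\underbrace{\varrho,\dots,\varrho}_{j}\big).$$
Each coefficient converges as $n\to\infty$. Also,
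$$[f_1f_2]_n-[f_1]_n[f_2]_n=\sum_{j\ge0}\frac{n^j}{j!}\operatorname{cum}\big(f_1(\bar U),f_2(\bar U),\varrho,\dots,\varrho\big)=O(n^{-1})$$
coefficientwise. The limit functional is therefore multiplicative. Thus $[f]_n\to f(u(\xi))$, where $u(\xi)$ is the limit for the coordinate functions. In particular, $\nabla\mathcal C(\xi)=\tilde r(u(\xi))$.

For polynomials $f$, the moment–cumulant recursion reads
$$E\{\bar Uf(\bar U)\}=\sum_{j\ge0}\frac1{j!}\kappa_{j+1}(\bar U)[\,\cdot\,,E\nabla^jf(\bar U)].$$
Apply it to each coefficient of $e^{n\varrho}$; only finitely many $j$ contribute to a given coefficient. We have
$$\nabla^je^{n\varrho}=n^je^{n\varrho}\{(\nabla\tilde r^\top\xi)^{\otimes j}+n^{-1}(\text{a polynomial in }\bar U,\xi,1/n)\}.$$
Dividing by $Ee^{n\varrho}$ and passing to the limit gives (12). These equations determine the coefficients of $u(\xi)$ recursively, so the solution is unique. They are the stationarity equations of the stated function, whose stationary value therefore has gradient $\tilde r(u(\xi))$ and vanishes at $\xi=0$. It equals $\mathcal C$. ∎

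The following lemma is the main step.

**Lemma 3.** *There is a formal series $\lambda(\xi)=A^\top\xi+\lambda_2(\xi)+O(|\xi|^3)$, with $\lambda_2$ quadratic and $G^\top\lambda_2(\xi)=-Q(A^\top\xi)$, such that*
$$\mathcal C(\xi)=\tfrac12|\xi|^2+(\Psi_3+\Psi_4)(\lambda(\xi))+O(|\xi|^5).$$
*If $Z_t$ is a martingale difference sequence, then $\mathcal C(\xi)=\frac12|\xi|^2+O(|\xi|^{D+1})$.*

*Proof.* Replacing $\tilde r$ by $r$ in (12) does not change $\mathcal C$ through degree $D$, so we work with $r$. Put $\Psi(\lambda)=K(\mathsf e(0,\lambda))$. Through degree $D$,
$$\exp\Big\{\sum_tU_t^\top\mathsf e(0,\lambda)\Big\}=\prod_t(1+\lambda^\top Z_t).$$
Hence, through that degree,
$$\Psi(\lambda)=\lim_{n\to\infty}n^{-1}\log E\prod_{t=1}^n(1+\lambda^\top Z_t).$$
Since $Z_t$ is centred and uncorrelated, $\Psi=\Psi_3+\Psi_4+O(|\lambda|^5)$. For martingale differences the expectation is one, so $\Psi=O(|\lambda|^{D+1})$.

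For $0\le\varsigma\le1$, let
$$K^\varsigma(s)=K(s)-(1-\varsigma)\Psi(s_Z).$$
Denote by $(u^\varsigma,s^\varsigma)$ and $\mathcal C^\varsigma$ the solution of (12) and the stationary value when $K^\varsigma$ replaces $K$. All the $K^\varsigma$ agree through degree two, $K^1=K$, and $K^0(\mathsf e(0,\lambda))=0$ identically.

We first solve the case $\varsigma=0$. Put $u_\lambda=\nabla K^0(\mathsf e(0,\lambda))$. Differentiating the last identity gives
$$\partial_\lambda\mathcal L_{u_\lambda}(0,\lambda)=0.\tag{13}$$
Next, $u_\lambda=u_\circ+\sum_t\operatorname{cov}(U_0,\lambda^\top Z_t)+O(|\lambda|^2)$, and
$$\partial_\vartheta l_0(0,\lambda)=\dot Z_0^\top\lambda-(\lambda^\top Z_0)\dot Z_0^\top\lambda+O(|\lambda|^3).$$
Consequently $(u_\lambda)_Z=\Sigma\lambda+O(|\lambda|^2)$, and
$$\partial_\vartheta\mathcal L_{u_\lambda}(0,\lambda)=G^\top\lambda+Q(\lambda)+O(|\lambda|^3).\tag{14}$$

Since $G$ has rank $d$, the zeros of (14) form a formal manifold of dimension $m$. Its tangent space is $\ker G^\top$, which is the range of $A^\top$. On this manifold put
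$$\xi=r(u_\lambda)=A\Sigma\lambda+O(|\lambda|^2).$$
Because $A\Sigma A^\top=I_m$, $\xi$ is a coordinate on the manifold. Its inverse $\lambda(\xi)$ has the stated form by (14).

On the manifold, both (13) and (14) vanish, so $\zeta(u_\lambda)=(0,\lambda)$. By (11), $\nabla r(u_\lambda)^\top\xi=\mathsf e(0,\lambda)$. This says that
$$(u^0,s^0)=\big(u_{\lambda(\xi)},\mathsf e(0,\lambda(\xi))\big)$$
solves (12). Therefore $\nabla\mathcal C^0(\xi)=r(u^0)=\xi$, and $\mathcal C^0(\xi)=|\xi|^2/2$.

Finally, stationarity gives $\partial\mathcal C^\varsigma/\partial\varsigma=\Psi(s_Z^\varsigma)$, so
$$\mathcal C^1(\xi)=\tfrac12|\xi|^2+\int_0^1\Psi(s_Z^\varsigma)\,d\varsigma.$$
The linear term of $u^\varsigma$ does not depend on $\varsigma$. By (12), $s_Z^\varsigma=\lambda(\xi)+O(|\xi|^3)$. Both assertions follow. ∎

We now pass from cumulants to distributions. By Lemmas 2 and 3, formal expansion defines polynomials $\mathcal P_i$ through
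$$\exp\Big\{\sum_{j\ge1}\kappa_j(R)[z,\dots,z]/j!-\tfrac12z^\top z\Big\}=\sum_{i\ge0}n^{-i/2}\mathcal P_i(z).\tag{15}$$

**Lemma 4.** *For all $I$ and $a$,*
$$\sup_{|\tau|\le n^a}\Big|Ee^{\mathrm i\tau^\top R}-e^{-|\tau|^2/2}\sum_{i=0}^In^{-i/2}\mathcal P_i(\mathrm i\tau)\Big|=O(n^{-(I+1)/2}).$$

*Proof.* Fix $\epsilon\in(0,1/20)$ and $L=\lceil n^{\epsilon/4}\rceil$. Write $R=AS_Z+n^{-1/2}\rho_n(S)$, where $\rho_n$ is polynomial in $S$ and $n^{-1/2}$. Changes of $S$ that are $O(n^{-\infty})$ in every $L^\nu$ have no effect on the assertion.

*Step 1: $|\tau|\le n^\epsilon$.* Replace $U_t$ by $U_t^L1\{|U_t^L|\le L\}$ and recentre, obtaining $S^\dagger$. This is a change of the kind just described.

We use the following bound of Féray, Méliot and Nikeghbali (2016, Section 9.1). If $n$ real variables are bounded by $c$ and have a dependency graph of maximal degree $N$, then the $j$th cumulant of their sum is at most $2^{j-1}j^{j-2}n(N+1)^{j-1}c^j$ in absolute value. Here $N=2L$. By polarization,
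$$\|\kappa_j(S^\dagger)\|\le j!\,n(CL^2n^{-1/2})^j.\tag{16}$$

Thus the cumulant series represents $\log Ee^{z^\top S^\dagger}$ for complex $z$ with $|\operatorname{Re}z|\le1$ and $|z|\le Cn^\epsilon$. Truncating it after sufficiently many terms causes an error smaller than any prescribed power of $n$. The retained cumulants are given by (9).

On this region, $e^{K_2[z,z]/2}$ is bounded because $K_2$ is positive semidefinite, and the rest of the exponent is $O(n^{-1/2+3\epsilon})$. Hence, to any prescribed polynomial accuracy, $Ee^{z^\top S^\dagger}$ equals $e^{K_2[z,z]/2}$ times a polynomial in $z$ and $n^{-1/2}$. By Cauchy's estimates, this expansion can be differentiated at imaginary $z$.

Expand $\exp\{\mathrm in^{-1/2}\tau^\top\rho_n(S^\dagger)\}$ by Taylor's formula. After $j$ terms the remainder has expectation $O(n^{(\epsilon-1/2)j})$. Each retained term leads to derivatives of $Ee^{z^\top S^\dagger}$ at the point with $z_Z=\mathrm iA^\top\tau$ and other coordinates zero. There $K_2[z,z]=-|\tau|^2$. This proves the asserted expansion with some polynomials in place of the $\mathcal P_i$.

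On $|\tau|\le1$, the remainder has bounded derivatives of every order. By interpolation, any fixed derivative of it at zero is smaller than a prescribed power of $n$ once $I$ is large. The polynomials thus reproduce the expansions of all moments of $R$, so they are those of (15).

*Step 2: $n^\epsilon\le|\tau|\le n^a$.* We show that $Ee^{\mathrm i\tau^\top R}=O(n^{-\infty})$ uniformly. The conditioning argument is in the spirit of Götze and Hipp (1983).

Replace $U_t$ by $U_t^L$ and take $h=n^{\epsilon/2}/|\tau|$ in (A3). Mark the times $t_j=j(2L+1)$, $j\ge1$, for which $t_j+L\le n$. Let $\mathcal G$ be generated by the unmarked $\eta_t$ and the cells of the marked ones. Put
$$W_j=\sum_{t=t_j}^{t_j+L}\{U_t^L-E(U_t^L\mid\mathcal G)\},\qquad W=n^{-1/2}\sum_jW_j,\qquad S=S^{\mathcal G}+W.$$
Here $S^{\mathcal G}$ is $\mathcal G$-measurable. The $W_j$ depend on disjoint windows, so they are i.i.d. and also conditionally independent given $\mathcal G$.

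By (A3) and Jensen's inequality, $\|W_j\|_\nu\le CLh$. The Marcinkiewicz–Zygmund inequality then gives $\|W\|_\nu\le CLh$. Therefore
$$\tau^\top R=(\text{a }\mathcal G\text{-measurable term})+\tau^\top AW_Z+\mathcal E,\qquad\|\mathcal E\|_\nu\le Cn^{-1/2}|\tau|Lh=O(n^{-1/4}),$$
where $\mathcal E=n^{-1/2}\tau^\top\{\rho_n(S^{\mathcal G}+W)-\rho_n(S^{\mathcal G})\}$.

Expand $e^{\mathrm i\mathcal E}$ to $N$ terms, with expected error $O(n^{-N/4})$. The result is a polynomial in $W$ of degree less than $ND$. Its coefficients are $\mathcal G$-measurable, with moments bounded by powers of $n$. Split the marks into $ND$ groups of nearly equal size, and write $W$ as the sum of the group contributions. Every resulting monomial omits at least one group.

Let $\varphi_j=E\{\exp(\mathrm in^{-1/2}\tau^\top AW_{j,Z})\mid\mathcal G\}$. These variables are i.i.d. By conditional independence and the Cauchy–Schwarz inequality, each monomial contributes at most
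$$n^C(E|\varphi_1|^2)^{cn/L}.$$
Put $\mathcal D=\sum_{t=0}^L(Z_t^L-Z_t^{L*})$. The inequality $\cos x\le1-x^2/2+x^4/24$ and (A3) give
$$E|\varphi_1|^2=E\cos(n^{-1/2}\tau^\top A\mathcal D)\le1-cn^{-1}|\tau|^2h^2+Cn^{-2}|\tau|^4L^4h^4\le1-c'n^{\epsilon-1}.$$
Each contribution is thus at most $n^C\exp(-c''n^\epsilon/L)$. Since $N$ is arbitrary, the claim follows. The Gaussian expansion is also $O(n^{-\infty})$ in this range. ∎

**Proof of Theorems 1 and 2.** Let $\varphi$ be the density of $\mathcal N\sim N(0,I_m)$, and let $\mathcal Q_n$ be the signed measure with density $\sum_{i\le I}n^{-i/2}\mathcal P_i(-\nabla)\varphi$. We compare it with the law of $R$ on centred balls. Radii exceeding $n^\epsilon$ can be ignored, since both measures have tails $O(n^{-\infty})$ there.

For a smaller radius, shrink and enlarge the ball by $n^{-J-1}$. Convolve the two indicators with a smooth radial probability density supported in the ball of radius $n^{-J-1}$. This gives even functions $f_-$ and $f_+$ that bracket the original indicator and satisfy
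$$|\hat f_\pm(\tau)|\le C_jn^{m\epsilon}(1+n^{-J-1}|\tau|)^{-j}\quad\text{for every }j.$$
In Fourier inversion, frequencies above $n^{J+2}$ contribute $O(n^{-\infty})$. By Lemma 4, the others contribute $O(n^{-J-1})$ to the difference of the two integrals if $I$ is large. Shells of width $O(n^{-J-1})$ have $|\mathcal Q_n|$-measure of that order. Since $(D-1)/4>J+1$, Lemma 1 now gives
$$P(\ell\le x)=\mathcal Q_n\{|y|^2\le x\}+O(n^{-J-1})\tag{17}$$
uniformly in $x$.

By Lemma 2, the exponent in (15) consists of terms $n^{-(j-2+2l)/2}$, $l\ge0$, multiplied by forms of degree $j$. So $\mathcal P_i$ has the parity of $i$, and odd $i$ contribute nothing to (17).

If $\mathcal P$ is a form of degree $2i$, then $\int e^{z^\top y}\mathcal P(-\nabla)\varphi(y)\,dy=\mathcal P(z)e^{|z|^2/2}$. Putting $z=\sqrt{2s}\,\mathcal N$ for $0<s<1/2$ and taking expectations gives
$$\int e^{s|y|^2}\mathcal P(-\nabla)\varphi(y)\,dy=(1-2s)^{-m/2}\Big(\frac1{1-2s}-1\Big)^iE\mathcal P(\mathcal N).$$
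Hence this form contributes $E\mathcal P(\mathcal N)\,\Delta^i\Gamma_m(x)$ to (17).

For martingale differences, Lemma 3 removes all terms with $l=0$ and $j\le D$ from the exponent. Thus $\deg\mathcal P_i\le i$ for $i\le D-2$, which proves the expansion in Theorem 2. Its coefficients do not depend on $J$, by uniqueness of asymptotic expansions.

In general, write $ER=n^{-1/2}\mathsf a+O(n^{-3/2})$ and $\operatorname{var}R=I_m+\mathsf B/n+O(n^{-2})$. Let $\mathcal C_3$ and $\mathcal C_4$ be the cubic and quartic parts of $\mathcal C$. Then
$$\mathcal P_2(z)=\tfrac12z^\top\mathsf Bz+\mathcal C_4(z)+\tfrac12\{\mathsf a^\top z+\mathcal C_3(z)\}^2.$$
This gives (4), with
$$b=\operatorname{tr}\mathsf B+|\mathsf a|^2,\qquad c_2=E\{\mathcal C_4(\mathcal N)+(\mathsf a^\top\mathcal N)\mathcal C_3(\mathcal N)\},\qquad c_3=\tfrac12E\mathcal C_3(\mathcal N)^2.$$

By Lemma 3, $\mathcal C_3(\xi)=\Psi_3(A^\top\xi)$, and $A^\top\mathcal N$ has the law of $\Lambda$. So $c_3$ is as stated, and it is zero exactly when $\Psi_3$ vanishes on $\ker G^\top$. In that case $\nabla\Psi_3(A^\top\xi)$ is orthogonal to $\ker G^\top$, and Lemma 3 gives
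$$\mathcal C_4(\xi)=\Psi_4(A^\top\xi)-\nabla\Psi_3(A^\top\xi)^\top G(G^\top G)^{-1}Q(A^\top\xi).$$
Thus (5) is equivalent to $c_2=c_3=0$.

Uniformly in $x$,
$$\Gamma_m\{(1+b'/(mn))x\}=\Gamma_m(x)-\frac{b'}{2n}\Delta\Gamma_m(x)+O(n^{-2}).$$
The functions $\Delta^i\Gamma_m$ are linearly independent. Hence the term of order $n^{-1}$ disappears exactly when $c_2=c_3=0$ and $b'=b$. This proves the criterion and (6).

It remains to identify $b=\lim n(E|R|^2-m)$ with (7). Write the derivatives of $\mathcal L_{\bar U}$ at zero as $M_j+y_j$, and substitute $\zeta=v+\zeta'$. Through degree four in $y$,
$$2\mathcal L_{\bar U}=y_1^\top v+F_3+\tfrac13y_3[v,v,v]+\tfrac1{12}M_4[v,v,v,v]+2g^\top\zeta'-\zeta'^\top H\zeta',$$
where $\zeta'$ is of second order. The stationary value is $\bar Z^\top\Pi\bar Z+F_3+F_4$. We have $nE\bar Z^\top\Pi\bar Z=m$ exactly. By (9), $n^2EF_3$ and $n^2EF_4$ converge to the two terms of (7), and centred moments of degree at least five are $O(n^{-3})$. This proves (7). ∎

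**Proof of Theorem 3.** Take $J=1$. Use a small $\epsilon$ in Lemma 4, and let $\delta<\epsilon/4$.

The estimator involves $O(B^2)$ lagged sample moments. At $\theta_0$ and with the true centring, each is an average of variables within $O(n^{-\infty})$ of $O(B)$-dependent ones. It therefore differs from its mean by $O_\prec(Bn^{-1/2})$. The same holds for its derivatives with respect to $\theta$ and the centring. Omitted lags contribute $O(n^{-\infty})$, and end effects contribute $O_\prec(B^3/n)$.

Since (7) is a smooth function of the moments, Taylor's formula and the expansion of $\hat\theta$ in Lemma 1 give
$$\hat b-b=n^{-1}\sum_{t=1}^nV_t+O_\prec(B^6/n).$$
Here $V_t$ is a centred polynomial of degree at most three in $U_{t-2B},\dots,U_t$, with coefficients of total size $O(B^2)$. Put
$$T=B^{-3}n^{-1/2}\sum_tV_t,\qquad R_b=\frac{R}{\{1+b/(mn)\}^{1/2}},\qquad\tilde R=R_b-\frac{B^3}{2mn^{3/2}}TR.$$
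Then
$$\big[\ell/\{1+\hat b/(mn)\}\big]^{1/2}=|\tilde R|+O_\prec(B^6n^{-2}).\tag{18}$$

Append $B^{-3}V_t$ to $U_t$. Uniformly in $n$, this coordinate has bounded moments and satisfies the first bound in (A3). It is within $O(n^{-\infty})$ of its $L$-window approximation, and $T$ has bounded moments. These are the only properties of such a coordinate used in (16) and in Step 2 of Lemma 4.

Moreover, $\tilde R-AS_Z$ is $n^{-1/2}$ times a polynomial in $(S,T)$ with bounded coefficients. Step 2 therefore shows that the characteristic functions of both $\tilde R$ and $R_b$ are $O(n^{-\infty})$ for $n^\epsilon\le|\tau|\le n^a$.

For $|\tau|\le n^\epsilon$, Taylor's formula gives
$$Ee^{\mathrm i\tau^\top\tilde R}-Ee^{\mathrm i\tau^\top R_b}=-\frac{\mathrm iB^3}{2mn^{3/2}}E\big(T\,\tau^\top AS_Z\,e^{\mathrm i\tau^\top AS_Z}\big)+O(n^{-2+C\epsilon}),$$
where $C$ does not depend on $\epsilon$. By (16) and Cauchy's estimates, the last expectation is within $O(n^{-1/2+C\epsilon})$ of its value for a centred Gaussian vector with the covariance of $(S,T)$. That value is odd in $\tau$, so its integral against the even functions $\hat f_\pm$ over $|\tau|\le n^\epsilon$ vanishes.

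The smoothing argument above now shows that the distribution functions of $|\tilde R|$ and $|R_b|$ differ by $O(n^{-2+C\epsilon})$. The latter equals $\Gamma_m(y^2)+O(n^{-2})$, and $\Gamma_m(y^2)$ is Lipschitz in $y$. Combining this with (18) and renaming $\epsilon$ completes the proof. ∎

**Proof of Theorem 4.** We verify (A1)–(A3) for the stationary version of (8), and then treat the initial values. Below, $\rho\in(0,1)$ may increase from line to line.

We use standard consequences of (C2); see Berkes, Horváth and Kokoszka (2003) and Francq and Zakoïan (2010, Section 2.2). First, $\sum\beta_j<1$. Second, for some $\iota\in(0,1)$, $E\sigma_t^{2\iota}<\infty$, and the norm of a product of $j$ matrices from the state recursion of (2) has $\iota$th moment $O(\rho^j)$. In particular, $E|X_t|^\iota<\infty$ and $w_t$ is finite.

*Moments.* Put $\Xi_t=1+\sum_{i\ge0}\rho^i|X_{t-i}|$. Since $\rho^i\le C\pi_i$, we have $\Xi_t\le Cw_t$. By (C1), $\varepsilon_t(\theta)-\varepsilon_t$ and all its derivatives are affine in $X_{t-1},X_{t-2},\dots$, with geometrically decaying coefficients, uniformly near $\Theta$. They are therefore bounded by $C\Xi_{t-1}$.

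Also, $\sigma_t^2$ is affine in the past $\varepsilon_s^2$ with geometrically decaying coefficients, so $\sigma_t\le C\Xi_{t-1}$. Hence
$$\sup_\theta|\partial^j\varepsilon_t(\theta)|/w_{t-1}\le C_j(1+|\eta_t|).\tag{19}$$
All derivatives of (8) are polynomials in these ratios at times $t-m,\dots,t$. This proves the moment bound in (A1).

*Memory.* Replace the shocks before time $t-L$ by independent copies, and denote the new variables by primes. The bound on matrix products gives, successively for $\sigma$, $\varepsilon$ and $X$,
$$E|X_{t-i}-X'_{t-i}|^\iota\le C\min(1,\rho^{L-i}).$$
Since $\pi_i=O(i^{-\infty})$, the changes in the numerator and denominator of (19) have $\iota$th moments $O(L^{-\infty})$. As $w_t\ge M_X$, so does the change in the ratio. Write $\mathcal R$ for this change. The inequality
$$E|\mathcal R|^\nu\le(E|\mathcal R|^\iota\,E|\mathcal R|^{2\nu-\iota})^{1/2}$$
and (19) extend the conclusion to all moments. Jensen's inequality then gives the second bound in (A1).

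*Identification.* At $\theta_0$ we have $Z_t=\eta_t\mathsf h_{t-1}$ with $\mathsf h_{t-1}$ measurable with respect to $\mathcal F_{t-1}$. So $Z_t$ is a martingale difference sequence. Write $\dot\varepsilon_t=\partial\varepsilon_t(\theta_0)/\partial\theta$. The upper block of $G$ is $E(w_{t-1}^{-2}\dot\varepsilon_t\dot\varepsilon_t^\top)$. It is positive definite because the upper left block $E(\sigma_t^2w_{t-1}^{-4}\dot\varepsilon_t\dot\varepsilon_t^\top)$ of $\Sigma$ is. With (C4), this proves (A2).

*Smoothness.* Use the cells $\{0\}$ and $\pm[e^{jh},e^{(j+1)h})$, $j\in\mathbb Z$. Resampling multiplies $\eta_0$ by a factor in $[e^{-h},e^h]$. It leaves $\sigma_t$ unchanged for $t\le0$. By induction in (2), it multiplies every later $\sigma_t^2$ by a factor in $[e^{-2h},e^{2h}]$. Thus, for all $t$,
$$|\varepsilon_t^*-\varepsilon_t|\le Ch|\varepsilon_t|,\qquad|X_t^*-X_t|\le Ch\,\Xi_t.$$
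The derivative of $\log^2(x+1)$ tends to zero, so $\sum_{i\le j}\pi_i\rho^{j-i}\le C\pi_j$. Consequently $|w_t^*-w_t|\le Chw_t$. For small $h$, each ratio in (19) therefore changes at $\theta_0$ by at most $Ch(1+|\eta_t|)$. This proves the first bound in (A3).

For the second bound, the terms $Z_t^L-Z_t^{L*}$ with $t\ge1$ are martingale differences once $\eta_0^*$ is adjoined to the filtration. They are orthogonal to the term with $t=0$. Hence the required second moment is at least
$$E(\eta_0-\eta_0^*)^2\;E\{\lambda^\top E(\mathsf h_{-1}\mid\eta_{-L},\dots,\eta_{-1})\}^2.$$
The second factor converges to $\lambda^\top\Sigma\lambda$, uniformly over unit vectors.

The first factor is twice the mean squared distance of $\eta_0$ from its cell mean. By (C3), the law of $\eta_0$ dominates a nonzero measure with bounded density and compact support away from zero. This support meets $O(1/h)$ cells. The points within $\gamma h$ of their cell mean thus have mass $O(\gamma)$ under that measure. Taking $\gamma$ small shows that the first factor is at least $ch^2$. This proves (A3).

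*Initial values.* For $t\ge-m$, truncation changes $w_t$ and $\partial^j\varepsilon_t(\theta)$ by amounts whose $\iota$th moments, after taking the supremum over $\theta$, are $O(n_0^{-\infty})=O(n^{-\infty})$. By Markov's inequality and (19), it changes $\partial^jZ_t(\theta)$ by $O_\prec(n^{-a})$ for every $a$, uniformly in $\theta$ and $1\le t\le n$. The approximations in Lemma 1 and in (18) are unaffected. Theorems 2 and 3 therefore apply to $\tilde\ell$. ∎

**Proof of Remark 3.** If $\Sigma$ is singular, some nontrivial relation
$$a^\top\dot\varepsilon_t/w_{t-1}+\sum_{l=1}^ma_l\varepsilon_{t-l}/w_{t-l-1}=0$$
holds almost surely. The first term is bounded by a constant. If $l$ is the smallest index with $a_l\ne0$, the sum is unbounded conditionally on $\mathcal F_{t-l-1}$, which is impossible. So all $a_l$ vanish, and then $a=0$ by linear independence, a contradiction.

For $q=0$, the upper block of $EZ_0(\theta)$ is a positive definite matrix times $\theta-\theta_0$. In general, local uniqueness follows because $G$ has rank $d$. ∎
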